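\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{remark}[theorem]{\indent Remark}
\newtheorem{assumption}[theorem]{\indent Assumption}
\newtheorem{definition}[theorem]{\indent Definition}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}

\title{Uniqueness in the Minimax Wiener Sequential Testing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
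Consider an elliptic diffusion in any dimension whose drift is one of two given locally bounded functions. An observer who pays for time and for a wrong decision must identify the drift, guarding against the worst prior. Ernst and Mei showed that a least favorable distribution exists, and that its first exit rule is minimax, in dimension one, for a monotone signal-to-noise ratio, and under a global sign condition. We prove without these restrictions that the Bayes risk is strictly concave on the continuation interval, so that the least favorable distribution is always unique. Under a local non-degeneracy condition at the initial state, the minimax test is also unique whenever observation is of any use, and we identify it. Two examples with smooth coefficients and a monotone signal-to-noise ratio show that the first exit rule need not be minimax and that randomization can be unavoidable.
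\end{abstract}

\noindent{\bf Keywords}: Wiener sequential testing, minimax test, least favorable distribution, optimal stopping, strict concavity, time reversal.

\smallskip
\noindent{\bf MSC 2020 Codes}: Primary: 60G40, 62L10. Secondary: 62C20, 60J60.

\section{Introduction}\label{sec:intro}

Consider a continuously monitored process $X$ in a domain $\cX\subset\R^n$ that solves
\begin{equation}\label{SDE}
dX_t=\mu_\theta(X_t)\,dt+\sigma(X_t)\,dB_t .
\end{equation}
Here $B$ is an $n$-dimensional Brownian motion, the coefficients $\mu_0,\mu_1,\sigma$ are known, and $\theta\in\{0,1\}$ is hidden. The observer chooses when to stop and then names a value of $\theta$. Observation costs $c>0$ per unit of time, and a wrong answer costs $1$.

For a constant signal-to-noise ratio (SNR), the Bayesian version of this problem is classical; see \cite{Sh,PS}, and \cite{GP} for a finite horizon. For a state-dependent SNR in dimension one, Gapeev and Shiryaev \cite{GS} showed that one should stop when the posterior odds first leave an interval depending on $X_t$. Johnson and Peskir \cite{JP} found this interval for Bessel processes. Ernst and Peskir \cite{EP} proved that its endpoints are monotone when the SNR is monotone.

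The work closest to ours is that of Ernst and Mei \cite{EM} on the minimax version. They assume that $n=1$, that the coefficients are $C^1$, that the SNR is monotone, and that the function $K+\frac12$ of \eqref{K} below has a prescribed strict sign on all of $\cX$. Their main result \cite[Theorem 4.1]{EM} says that the least favorable distributions form the zero set $\Psi_0$ of a certain derivative, that $\Psi_0\ne\emptyset$, and that the first exit rule of any element of $\Psi_0$ is minimax. It leaves two questions unanswered. Are the least favorable distribution and the minimax test unique? What happens without the structural assumptions?

Theorem \ref{main} addresses both, for every $n$, locally Lipschitz invertible $\sigma$, and locally bounded Borel drifts. There is always exactly one least favorable distribution $\varphi_0$. Suppose in addition that observation is useful for some prior, and that the likelihood ratio is not, for small times, a function of the current position. Then the minimax test is unique as well. It is the first exit rule if $\varphi_0$ lies inside the continuation interval. Otherwise a coin with an explicit bias decides whether to observe at all. Proposition \ref{interior} gives conditions on the coefficients that force the first alternative. In the setting of \cite{EM}, it shows that $\Psi_0$ is a single point and that the sign condition is needed only at the initial state. Theorem \ref{counter} shows that this last condition cannot be dropped.

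The main step is the strict concavity of the Bayes risk. It follows once we know that the stopping boundaries do not jump inwards along the path of $X$. The continuity results of \cite{Pe,CDP} rely on monotonicity properties that are not available here. We instead combine time reversal with a quadratic growth estimate, which is derived from Harnack's inequality as is customary for obstacle problems \cite{Ca}. The conclusion is akin to the singularity of harmonic measure with respect to volume \cite{Ok}. The passage from Bayes to minimax rules follows Wald \cite{Wa}, and the removal of randomization by Lyapunov's theorem is due to Dvoretzky, Wald and Wolfowitz \cite{DWW}. Reading the performance of a test from derivatives of the value function is also a known device; see \cite{FZP} in discrete time.

Section \ref{sec:form} sets up the problems. Section \ref{sec:bayes} states the results on the Bayesian problem, and Section \ref{sec:minimax} solves the minimax problem. Section \ref{sec:counter} contains the two counterexamples. Appendix \ref{app} proves Theorem \ref{bayes}.

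\section{Formulation of the optimal stopping problems}\label{sec:form}

1. The following assumption is in force throughout.

\begin{assumption}\label{a1}
{\rm (1)} The map $\sigma:\cX\to\R^{n\times n}$ is locally Lipschitz and everywhere invertible. The maps $\mu_0,\mu_1:\cX\to\R^n$ are Borel and locally bounded.

{\rm (2)} For $\theta=0,1$ and every initial state, the weak solution of \eqref{SDE} stays in $\cX$ for all time.
\end{assumption}

Let $\PP^i_x$ be the law of $X$ started at $x$ under the hypothesis $H_i:\theta=i$. Under either hypothesis $X$ is strong Markov and strong Feller, and $X_t$ has a Lebesgue density for $t>0$ \cite[Chapters 7, 9, 10]{SV}. Put
$$a=\sigma\sigma^{\top},\qquad \rho=\sigma^{-1}(\mu_1-\mu_0),\qquad \beta=a^{-1}(\mu_1-\mu_0).$$
The function $\rho$ is the SNR. When $n=1$ we take $\sigma>0$. By Girsanov's theorem and non-explosion, $\PP^1_x$ and $\PP^0_x$ are equivalent on bounded time intervals, with likelihood ratio
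\begin{equation}\label{L}
L_t=\exp\Big(\int_0^t\beta(X_s)\cdot dX_s-\frac12\int_0^t\big(\beta\cdot(\mu_0+\mu_1)\big)(X_s)\,ds\Big).
\end{equation}
Under $\PP^i_x$, the process $\log L$ has drift $(i-\frac12)|\rho(X)|^2$ and quadratic variation rate $|\rho(X)|^2$.

\smallskip
2. We allow the observer a uniform random variable $\xi$, independent of $X$ and known at time $0$. Let $(\cF_t)$ be the right-continuous filtration generated by $\xi$ and $X$, augmented by the null sets of bounded time intervals. A {\it test} $\delta=(\tau,d)$ consists of a stopping time $\tau$, a.s.\ finite under both hypotheses, and an $\cF_\tau$-measurable $d\in\{0,1\}$. It is {\it non-randomized} if it does not use $\xi$. The two laws are equivalent on $\cF_\tau$, and we identify tests that agree a.s. For prior odds $\psi\in(0,\infty)$ in favor of $H_1$, define
$$R_i(\delta)=\PP^i_x(d\ne i)+c\,\EE^i_x\tau,\qquad J(x,\psi;\delta)=\frac{R_0(\delta)+\psi R_1(\delta)}{1+\psi}.$$
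A change of measure gives
\begin{equation}\label{cm}
R_0(\delta)+\psi R_1(\delta)=\EE^0_x\Big[\one_{\{d=1\}}+\psi L_\tau\one_{\{d=0\}}+c\int_0^\tau(1+\psi L_t)\,dt\Big].
\end{equation}
Hence $d=\one_{\{\psi L_\tau\ge1\}}$ is a best decision for given $\tau$ and $\psi$. Its risk is
$$\bar J(x,\psi;\tau)=\frac1{1+\psi}\,\EE^0_x\Big[1\wedge(\psi L_\tau)+c\int_0^\tau(1+\psi L_t)\,dt\Big].$$

\smallskip
3. The Bayesian problem is the following.

\smallskip\noindent
{\bf OSP 1}: Find the tests that attain
\begin{equation}\label{osp1}
V(x,\psi)=\inf_\delta\big[R_0(\delta)+\psi R_1(\delta)\big].
\end{equation}
Such tests are called {\it Bayes for $\psi$}, and $v(x,\psi)=V(x,\psi)/(1+\psi)$ is the Bayes risk. The function $V(x,\cdot)$ is concave and nondecreasing, and $0\le V(x,\psi)\le1\wedge\psi$. We write $\partial^\pm V$ for its right and left derivatives. There are thus $l_0(x)\in[0,1]$ and $l_1(x)\in[1,\infty]$ such that
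\begin{align*}
D_0&:=\{(x,\psi):V(x,\psi)=\psi\}=\{(x,\psi):\psi\le l_0(x)\},\\
D_1&:=\{(x,\psi):V(x,\psi)=1\}=\{(x,\psi):\psi\ge l_1(x)\}.
\end{align*}
The {\it continuation interval} $I(x)=(l_0(x),l_1(x))$ is either empty or contains $1$. Let
$$\tau^*(\psi)=\inf\{t\ge0:\psi L_t\notin I(X_t)\},\qquad \tau^\dagger(\psi)=\inf\{t>0:\psi L_t\notin I(X_t)\}.$$
Paired with the decision $\one_{\{\psi L_\tau\ge1\}}$, these times give rules $\delta^*(\psi)$ and $\delta^\dagger(\psi)$. They coincide when $\psi\in I(x)$. We call $\delta^*(\psi)$ the {\it first exit rule}. Note that exchanging the hypotheses replaces $(\psi,L,l_0,l_1)$ by $(1/\psi,1/L,1/l_1,1/l_0)$.

\smallskip
4. Fix an initial state $x_0$. The minimax problem of \cite{EM} is the following.

\smallskip\noindent
{\bf OSP 2}: Find the non-randomized stopping times that attain
\begin{equation}\label{osp2}
\inf_\tau\sup_\psi\bar J(x_0,\psi;\tau).
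\end{equation}
In \eqref{osp2} the decision may still depend on $\psi$. We shall also ask for a decision that does not. A test is {\it minimax} if it minimizes $\sup_\psi J(x_0,\psi;\delta)=R_0(\delta)\vee R_1(\delta)$ among all tests. As usual, a {\it least favorable distribution} is a maximizer of $v(x_0,\cdot)$. The set studied in \cite{EM} is
$$\Psi_0=\Big\{\varphi\in I(x_0):\frac{\partial\bar J}{\partial\psi}\big(x_0,\varphi;\tau^*(\varphi)\big)\text{ exists and equals }0\Big\}.$$

\section{The optimal stopping problem in \eqref{osp1}}\label{sec:bayes}

Uniqueness of the least favorable distribution will need nothing beyond Assumption \ref{a1}. For uniqueness of tests we must exclude one degenerate situation. Its name echoes the trap curves of \cite{EP}, where H\"ormander's condition also appears.

\begin{definition}\rm
A state $x$ is a {\it trap point} if there is a Borel function $h:\cX\to\R$ such that, $\PP^0_x$-a.s., $\log L_t=h(X_t)$ for all sufficiently small $t$.
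\end{definition}

\begin{theorem}\label{bayes}
Let $x\in\cX$ and $\psi\in(0,\infty)$.

{\rm (I)} The function $V$ is continuous, and $\delta^*(\psi)$ is Bayes for $\psi$. Every test that is Bayes for $\psi$ satisfies
\begin{equation}\label{nec}
(X_\tau,\psi L_\tau)\in D_d\ \text{ a.s.},\qquad \partial^+V(x,\psi)\le R_1(\delta)\le\partial^-V(x,\psi).
\end{equation}
The one-sided limits $\tau^\pm(\psi)=\lim_{\varphi\to\psi\pm}\tau^*(\varphi)$ are the stopping times of non-randomized Bayes tests $\delta^\pm(\psi)$ with $R_1(\delta^\pm(\psi))=\partial^\pm V(x,\psi)$. If $|\rho|$ is bounded away from $0$ near $x$, then $1\in I(x)$.

{\rm (II)} The function $V(x,\cdot)$ is strictly concave on $I(x)$.

{\rm (III)} Suppose that $x$ is not a trap point. Then every test that is Bayes for $\psi$ coincides with $\delta^\dagger(\psi)$ on $\{\tau>0\}$. In particular, $\delta^*(\psi)$ is the only Bayes test when $\psi\in I(x)$, and $V(x,\cdot)$ is $C^1$ on $I(x)$.
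\end{theorem}

Statement (I) is essentially standard, and the new content lies in (II) and (III). The proof is given in Appendix \ref{app}. We next explain how to recognize trap points. Where $\beta$ is $C^1$, put
$$\kappa=\frac12\,\beta\cdot(\mu_0+\mu_1)+\frac12\sum_{i,j}a_{ij}\,\partial_i\beta_j .$$
While $X$ stays in such a region, \eqref{L} reads $d\log L=\beta(X)\circ dX-\kappa(X)\,dt$ in Stratonovich form. For $n=1$, with $F'=\beta$, this says
\begin{equation}\label{F}
\log L_t=F(X_t)-F(X_0)-\int_0^t\kappa(X_s)\,ds .
\end{equation}
Wherever $\mu_1\ne\mu_0$, the function $\kappa$ is then related to the function $K$ of \cite{EM} by
\begin{equation}\label{K}
\kappa=\rho^2\Big(K+\frac12\Big),\qquad K=\frac{\mu_0}{\mu_1-\mu_0}-\frac12\Big(\frac{\sigma^2}{\mu_1-\mu_0}\Big)' .
\end{equation}

\begin{proposition}\label{trap}
{\rm (1)} Let $n=1$ and let the coefficients be $C^1$ near $x$. Then $x$ is a trap point if and only if $\kappa$ vanishes on a neighborhood of $x$.

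{\rm (2)} Let $n\ge1$ and let the coefficients be $C^\infty$ near $x$. If $x$ is a trap point, then $\kappa$ and all the functions $\partial_i\beta_j-\partial_j\beta_i$ vanish to infinite order at $x$.
\end{proposition}

\begin{proof}
(1) If $\kappa=0$ near $x$, take $h=F-F(x)$ near $x$. Otherwise choose $y_k\to x$ with $\kappa(y_k)\ne0$. The entry times $T_k$ of $X$ into $\{y_k\}$ tend to $0$ a.s., and $X$ returns to $y_k$ at times $t>T_k$ arbitrarily close to $T_k$. At such times $X_t=X_{T_k}$, whereas $L_t\ne L_{T_k}$ by \eqref{F}. So $x$ is not a trap point.

(2) Let $\Xi_i=\partial_i+\beta_i\partial_y$. Near $x$, the $\PP^0$-generator of $(X,\log L)$ is
$$\mathbb L=\frac12\sum_k\Big(\sum_i\sigma_{ik}\Xi_i\Big)^2+\sum_ib_i\Xi_i-\kappa\,\partial_y,$$
where $b$ is the Stratonovich drift of $X$. We have $[\Xi_i,\Xi_j]=(\partial_i\beta_j-\partial_j\beta_i)\partial_y$, and $[\Xi_i,g\,\partial_y]=(\partial_ig)\partial_y$ for functions $g$ on $\cX$. Suppose that one of the listed functions has a nonzero derivative of some order $\ge0$ at $x$. Since $\sigma$ is invertible, the vector fields of $\mathbb L$ and their brackets then span $\R^{n+1}$ on $U\times\R$, for a small ball $U\ni x$. By H\"ormander's theorem \cite{Ho}, the adjoint $\mathbb L^*$ is hypoelliptic there.

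Let $\nu$ be the expected occupation measure of $(X,\log L)$ before $X$ leaves $U$. By Dynkin's formula, $\mathbb L^*\nu=0$ away from $(x,0)$, and $\nu$ does not charge that point. Hence $\nu$ is absolutely continuous and gives no mass to the graph of a Borel function. So $x$ is not a trap point.
\end{proof}

\section{Minimax sequential testing}\label{sec:minimax}

We now state the main result. Write $v^*=\sup_\psi v(x_0,\psi)$.

\begin{theorem}\label{main}
Let Assumption \ref{a1} hold and let $x_0\in\cX$.

{\rm (I)} There is exactly one least favorable distribution $\varphi_0$. It belongs to $[l_0(x_0),l_1(x_0)]$ and is the only $\varphi\in(0,\infty)$ with
\begin{equation}\label{char}
\partial^+V(x_0,\varphi)\le v(x_0,\varphi)\le\partial^-V(x_0,\varphi).
\end{equation}
A mixture of $\delta^+(\varphi_0)$ and $\delta^-(\varphi_0)$ is minimax, with $R_0=R_1=v^*$, and the value of \eqref{osp2} is $v^*$. If $\Psi_0\neq\emptyset$, then $\Psi_0=\{\varphi_0\}$ and $\delta^*(\varphi_0)$ is minimax.

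{\rm (II)} If $\varphi_0\in I(x_0)$, then a non-randomized minimax test exists. If moreover $x_0$ is not a trap point, then $\Psi_0=\{\varphi_0\}$, the rule $\delta^*(\varphi_0)$ is the only minimax test, and $\tau^*(\varphi_0)$ is the only solution of \eqref{osp2}.

{\rm (III)} Suppose that $I(x_0)\ne\emptyset$, that $\varphi_0=l_1(x_0)$, and that $x_0$ is not a trap point. Then
$$p=\frac{1}{(1+\varphi_0)\,\partial^-V(x_0,\varphi_0)}\in(0,1].$$
A test is minimax if and only if it follows $\delta^\dagger(\varphi_0)$ on an event of $\cF_0$ of probability $p$, and otherwise accepts $H_1$ at time $0$. It can be non-randomized only if $p=1$. The case $\varphi_0=l_0(x_0)$ is obtained by exchanging the hypotheses.
\end{theorem}

In the remaining case $I(x_0)=\emptyset$, observation does not lower the risk for any prior. Then $\varphi_0=1$, and deciding at once by a fair coin is minimax.

\begin{proof}
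We drop $x_0$ from the notation.

(I) The function $v$ is continuous, is at most $\frac12$, and tends to $0$ at $0$ and at $\infty$. It is positive, because Bayes tests exist and no test has $R_0=R_1=0$. So $v$ attains its maximum. A point $\varphi$ is a maximizer exactly when the line $\psi\mapsto v(\varphi)(1+\psi)$ supports the concave function $V$ at $\varphi$. This is \eqref{char}.

Since $v$ is strictly increasing on $(0,l_0]$ and strictly decreasing on $[l_1,\infty)$, all maximizers lie in $[l_0,l_1]$. Between two distinct maximizers we would have $V(\psi)=v^*(1+\psi)$, contrary to Theorem \ref{bayes}(II). Hence $\varphi_0$ is unique.

Every test satisfies $R_0\vee R_1\ge J(\varphi_0;\delta)\ge v^*$. Both inequalities are equalities if and only if
\begin{equation}\label{equalizer}
\delta\text{ is Bayes for }\varphi_0\quad\text{and}\quad R_1(\delta)=v^* .
\end{equation}
By \eqref{char} and Theorem \ref{bayes}(I), some mixture of $\delta^\pm(\varphi_0)$ satisfies \eqref{equalizer}. Therefore \eqref{equalizer} describes all minimax tests.

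We next show how to replace the coin by an initial piece of the path. Let $\delta',\delta''$ be non-randomized tests with finite risks, and let $\eta$ be a stopping time of $X$ with $0<\eta\le\tau'\wedge\tau''$. For $A\in\cF^X_\eta$, let $\delta_A$ equal $\delta'$ on $A$ and $\delta''$ on $A^c$. Then
$$A\mapsto\big(R_i(\delta_A)-R_i(\delta'')\big)_{i=0,1}$$
is a finite vector measure, absolutely continuous with respect to $\PP^0$. Moreover $\PP^0$ has no atoms in $\cF^X_\eta$. Indeed, an atom would lie in $\{\eta>t\}$ for some $t>0$, and $X_t$ would be a.s.\ constant on it, although $X_t$ has a density. By Lyapunov's theorem, the range of a finite atomless vector measure is convex. So every convex combination of the risk pairs of $\delta'$ and $\delta''$ is the risk pair of a non-randomized test.

Apply this with a constant $\eta>0$ to the tests $\delta^\pm(\varphi_0)$, delayed until $\tau^\pm(\varphi_0)\vee\eta$. We get a non-randomized test with $R_0\vee R_1\le v^*+c\eta$. Every test satisfies
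\begin{equation}\label{sandwich}
v^*\le\bar J(\varphi_0;\tau)\le\sup_\psi\bar J(\psi;\tau)\le R_0\vee R_1 .
\end{equation}
Hence the value of \eqref{osp2} is $v^*$, and every solution of \eqref{osp2} is the stopping time of a Bayes test for $\varphi_0$.

Finally let $\varphi\in\Psi_0$. The function $J(\cdot\,;\delta^*(\varphi))-\bar J(\cdot\,;\tau^*(\varphi))$ is nonnegative and vanishes at $\varphi$. Thus the derivative of its first term at $\varphi$, which is $(R_1-R_0)/(1+\varphi)^2$, is zero. So $R_0=R_1=v(\varphi)$ for $\delta^*(\varphi)$. Now \eqref{nec} gives \eqref{char}. Hence $\varphi=\varphi_0$, and $\delta^*(\varphi_0)$ satisfies \eqref{equalizer}.

(II) Here $\tau^*(\varphi_0)>0$, because $D_0\cup D_1$ is closed, and $\tau^\pm(\varphi_0)\ge\tau^*(\varphi_0)$ by \eqref{nec}. The construction above with $\eta=\tau^*(\varphi_0)$ gives a non-randomized minimax test.

If $x_0$ is not a trap point, then $\delta^*(\varphi_0)$ is the only Bayes test for $\varphi_0$, by Theorem \ref{bayes}(III). It is therefore the only minimax test. By \eqref{sandwich}, $\tau^*(\varphi_0)$ is the only solution of \eqref{osp2}. Also
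$$v(\psi)\le\bar J(\psi;\tau^*(\varphi_0))\le v^*\qquad\text{for all }\psi,$$
and $v$ is differentiable at its maximum point $\varphi_0$. This gives $\varphi_0\in\Psi_0$.

(III) Here $\varphi_0>1$ and $v^*=1/(1+\varphi_0)$, so $p\in(0,1]$ by \eqref{char}. By \eqref{nec}, a Bayes test for $\varphi_0$ has $d=1$ on $\{\tau=0\}$. By Theorem \ref{bayes}(III), it follows $\delta^\dagger(\varphi_0)$ on $\{\tau>0\}$. The latter event lies in $\cF_0$. It is therefore independent of $X$ and has the same probability under both hypotheses. For a non-randomized test this probability is $0$ or $1$.

Since $R_1(\delta^-(\varphi_0))=\partial^-V(\varphi_0)>0$, it follows that $\delta^-(\varphi_0)=\delta^\dagger(\varphi_0)$. The Bayes tests for $\varphi_0$ are thus exactly the mixtures of $\delta^\dagger(\varphi_0)$ with immediate acceptance of $H_1$. They have $R_1=\PP^1(\tau>0)\,\partial^-V(\varphi_0)$, and \eqref{equalizer} finishes the proof.
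\end{proof}

The next result gives conditions on the coefficients under which alternative (II) occurs.

\begin{proposition}\label{interior}
We have $\varphi_0\in I(x_0)$ in each of the following cases.

{\rm (A)} $n=1$, the coefficients are $C^1$, $\mu_1>\mu_0$, and $\int_0^\infty\rho^2(X_t)\,dt=\infty$ a.s.\ under every $\PP^i_x$. In addition, either $\rho$ is nonincreasing and $K(x_0)>-\frac12$, or $\rho$ is nondecreasing and $K(x_0)<-\frac12$.

{\rm (B)} $n\ge1$ and $0<\underline\rho\le|\rho|\le\overline\rho<\infty$ on $\cX$. In addition, either $\overline\rho^{\,2}\le2\underline\rho^2$, or $c$ is smaller than a positive constant depending only on $\underline\rho$ and $\overline\rho$.
\end{proposition}

\begin{proof}
(A) Reflecting $X$ and exchanging the hypotheses turns the second case into the first, so we treat the first. Then $l_1$ is nonincreasing (\cite[Appendix A]{EM}, \cite{EP}). We recall the reason. After the time change by $\int\rho^2(X)\,dt$, the pair $(X,L)$ becomes a pair $(\hat X,\hat L)$ driven by one Brownian motion, and the running cost becomes $c\rho^{-2}(\hat X)(1+\psi\hat L)$. The process $\hat L$ does not depend on $x$, and $\hat X$ is nondecreasing in $x$. Hence $V$ is nondecreasing in $x$.

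By Theorem \ref{bayes}(I), $l_0(x_0)<1<l_1(x_0)$. Suppose $\psi=l_0(x_0)>0$. There are a.s.\ arbitrarily small $t>0$ with $X_t=x_0$. At these times $L_t<1$, by \eqref{F} and $\kappa(x_0)>0$. For such $t$ we have $\tau^*(\varphi)\le t$ for all $\varphi$ close to $\psi$. Thus $\tau^+(\psi)=0$, so $\partial^+V(x_0,\psi)=1$ and \eqref{char} fails at $\psi$.

Suppose $\psi=l_1(x_0)<\infty$. By the law of the iterated logarithm, $\limsup_{t\downarrow0}(F(X_t)-F(x_0))/t=\infty$. Since $F$ is increasing, there are arbitrarily small $t$ with $X_t>x_0$ and $L_t>1$, and then $\psi L_t>l_1(X_t)$. Thus $\tau^-(\psi)=0$, so $\partial^-V(x_0,\psi)=0$ and \eqref{char} fails again.

(B) Let $\EE$ denote expectation under $(\PP^0_{x_0}+\psi\PP^1_{x_0})/(1+\psi)$. Under this measure $\Pi=\psi L/(1+\psi L)$ is a martingale with $d\langle\Pi\rangle=\Pi^2(1-\Pi)^2|\rho(X)|^2dt$. Also $\bar J=\EE[g(\Pi_\tau)+c\tau]$, where $g(\pi)=\pi\wedge(1-\pi)$. Put
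$$\Lambda(\pi)=(2\pi-1)\log\frac{\pi}{1-\pi}\ge0,\qquad\text{so that}\qquad\Lambda''(\pi)=\frac1{\pi^2(1-\pi)^2}.$$
Then $\Lambda(\Pi_t)-\frac12\int_0^t|\rho(X_u)|^2du$ is a local martingale. For $s\ge0$ let $q(s)\in(0,\frac12]$ solve $-\Lambda'(q)=s$. This is the unique minimizer of $s\pi+\Lambda(\pi)$ on $(0,\frac12]$. The function $q$ is decreasing and strictly convex, because $-\Lambda'$ is so on $(0,\frac12]$, and $q(s)\sim1/s$ as $s\to\infty$. Differentiating the minimum in $s$ gives
$$\min_{0<\pi<1}\big[g(\pi)+\Lambda(\pi)/s\big]=\frac1s\int_0^sq(u)\,du .$$

Set $\underline s=\underline\rho^2/(2c)$ and $\overline s=\overline\rho^{\,2}/(2c)$. For $\psi=1$, Fatou's lemma gives $c\,\EE\tau\ge\EE\Lambda(\Pi_\tau)/\overline s$. Therefore
\begin{equation}\label{lower}
v^*\ge v(x_0,1)\ge\frac1{\overline s}\int_0^{\overline s}q(u)\,du .
\end{equation}
Now write $\underline q=q(\underline s)$ and $\pi=\psi/(1+\psi)$, and suppose $g(\pi)>\underline q$. Stopping when $\Pi$ leaves $(\underline q,1-\underline q)$ gives
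$$v(x_0,\psi)\le\underline q+\big(\Lambda(\underline q)-\Lambda(\pi)\big)/\underline s<g(\pi),$$
so $\psi\in I(x_0)$. Consequently $\varphi_0\notin I(x_0)$ would imply $v^*=g(\varphi_0/(1+\varphi_0))\le q(\underline s)$.

If $\overline s\le2\underline s$, this contradicts \eqref{lower}, whose right side exceeds $q(\overline s/2)\ge q(\underline s)$ by Jensen's inequality. It also contradicts \eqref{lower} for small $c$, since the right side is then of order $c\log(1/c)$ and $q(\underline s)$ is of order $c$.
\end{proof}

\begin{remark}\rm
In case (A), $x_0$ is not a trap point, by Proposition \ref{trap}(1). All of Theorem \ref{main}(II) therefore applies. This recovers \cite[Theorem 4.1]{EM}, adds the uniqueness statements, and uses the inequality for $K$ at one point only. The convention $\mu_1>\mu_0$ is discussed in Remark \ref{sign}.
\end{remark}

\subsection{Examples}

\noindent{\bf Example 1.} Let $X$ be a Bessel process of dimension $n_0$ or $n_1$, where $n_1>n_0\ge2$, as in \cite{JP,EM}. Then $\rho(x)=(n_1-n_0)/(2x)$ and $K=(n_0-2)/(n_1-n_0)\ge0$. Case (A) applies, so the least favorable distribution and the minimax rule found in \cite{EM} are the only ones.

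\medskip
\noindent{\bf Example 2.} Let $\cX=\R$, $\sigma=1$ and $\mu_i(x)=-\lambda_ix$ with $\lambda_0\ne\lambda_1$. The SNR changes sign, and its square is not monotone. Since $\kappa(x)=\frac12(\lambda_0-\lambda_1)\big(1-(\lambda_0+\lambda_1)x^2\big)$, there are no trap points. Theorem \ref{main} thus identifies the unique minimax test whenever $I(x_0)\ne\emptyset$.

\medskip
\noindent{\bf Example 3.} Let $\cX=\R^2$, let $\sigma$ be the identity, and let $\mu_0=0$ and $\mu_1(x)=(1,\sin x_1)$. Then $1\le|\rho|^2\le2$ and $\kappa=\frac12|\rho|^2>0$. By Propositions \ref{trap}(2) and \ref{interior}(B), the first exit rule $\delta^*(\varphi_0)$ is the only minimax test, for every $x_0$ and every $c$.

\section{The case of monotone SNR}\label{sec:counter}

One might hope that a monotone SNR alone makes the first exit rule minimax. It does not. We show that alternative (III) of Theorem \ref{main} occurs, and that the hypothesis on trap points in alternative (II) is needed.

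\begin{theorem}\label{counter}
Let $c>0$. Each of the following occurs for some $x_0\in\cX=\R$ and some bounded $C^\infty$ coefficients with $\rho$ strictly increasing and $\inf\rho>0$.

{\rm (a)} $K\equiv0$, $\varphi_0=l_1(x_0)$, and every minimax test stops at time $0$ with probability $1-p\in[\frac14,1)$. No non-randomized test is minimax, and \eqref{osp2} has no solution.

{\rm (b)} $\varphi_0\in I(x_0)$, but $R_0(\delta^*(\varphi_0))\ge\frac23$. The first exit rule thus has a larger maximal risk than a fair coin, and $\tau^*(\varphi_0)$ does not solve \eqref{osp2}.

In both cases $\Psi_0=\emptyset$.
\end{theorem}

\begin{proof}
Fix $r=10^{-3}$ and a smooth $K:\R\to[-\frac12,0]$ with $K=0$ on $[2,\infty)$. For (a) take $K\equiv0$, and for (b) take $K=-\frac12$ on $(-\infty,1]$. Let $\e>0$ be small. Choose $\sigma$ smooth, strictly increasing, bounded and bounded away from $0$, with $\sigma\le\e$ on $(-\infty,-r]$ and $\sigma\ge1/\e$ on $[0,\infty)$. Put $\mu_0=K\sigma^2$ and $\mu_1=(K+1)\sigma^2$. Then $\rho=\sigma$, the function $K$ agrees with \eqref{K}, and
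\begin{equation}\label{Lex}
\log L_t=X_t-X_0-\int_0^t\big(K(X_s)+\tfrac12\big)\sigma^2(X_s)\,ds\le X_t-X_0 .
\end{equation}
By Theorem \ref{bayes}(I), $l_0<1<l_1$ everywhere.

\smallskip
(1) {\it For $x\le-2r$ we have $l_0(x)\ge e^{-r}$ and $l_1(x)\le e^r$.} Let $\zeta$ be the first time at which $|X-x|\vee|\log L|=r$. Before $\zeta$, the drift of $(X-x)^2+(\log L)^2$ is at most $3\e^2$ under either hypothesis. If $3\e^2\le cr^2$, it follows that $\PP^i_x(\zeta\le\tau)\le c\,\EE^i_x\tau$ for every $\tau$. The test $\delta^*(e^r)$ has $d=1$ on $\{\tau<\zeta\}$, so it has $R_0\ge1$, and $V(x,e^r)=1$. Likewise $\delta^*(e^{-r})$ has $R_1\ge1$, and $V(x,e^{-r})=e^{-r}$.

\smallskip
(2) {\it For $x\in[r,1]$ we have $l_1(x)>e^2$.} In the clock $\int\sigma^2(X)\,dt$, the process $X$ becomes under $\PP^0_x$ a solution of $d\hat X=K(\hat X)\,dt+d\hat B$, whose law does not involve $\sigma$. Stop when this clock shows $20$ or when $X$ reaches $0$, whichever is first. Then $\tau\le20\e^2$. Consider the event that $\hat X>0$ during $[0,20]$ and $\hat X\in[2,3]$ during $[1,20]$. Its probability is at least some $p_0>0$, independent of $\e$ and of $x\in[r,1]$. On this event $\log L_\tau\le3-\frac{19}2$, so $e^2L_\tau\le\frac12$. For small $\e$ we obtain
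$$V(x,e^2)\le1-p_0/2+20c\,\e^2(1+e^2)<1 .$$

(3) {\it A point of tangency.} The function $f(x)=\log l_1(x)-x$ is lower semicontinuous, because $D_1$ is closed. We have $f(-2r)\le3r$ by step (1), $f>1$ on $[r,1]$ by step (2), and $f(x)\ge-x>3r$ for $x<-3r$. Hence $f$ attains its minimum $m\le3r$ over $(-\infty,1]$, and its smallest minimizer $x^*$ lies in $[-3r,r)$.

Let $x\in[-3r,r]$ and $\psi<e^{x+m}$. By \eqref{Lex}, $\psi L_t<e^{X_t+m}$. This bound is at most $l_1(X_t)$ when $X_t\le1$, and at most $l_0(X_t)$ when $X_t=-4r$. So $\delta^*(\psi)$ accepts $H_0$ whenever $X$ reaches $-4r$ before $1$. Under $H_1$, the scale density $\exp(-2\int_{-4r}^{y}(K+1))$ lies in $[e^{-4},1]$ for $y\in[-4r,1]$. The probability of reaching $1$ first is therefore at most $5e^4r<\frac13$. Thus $R_1(\delta^*(\psi))\ge\frac23$. Using \eqref{nec} and letting $\psi\uparrow e^{x+m}$, we get
\begin{equation}\label{slope}
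\partial^-V(x,e^{x+m})\ge\tfrac23\qquad\text{for }x\in[-3r,r].
\end{equation}

(4) {\it Case} (a). Take $x_0=x^*$, so that $e^{x_0+m}=l_1(x_0)$. At this point $\partial^+V=0$, $v\le\frac12$ and $\partial^-V\ge\frac23$. Hence $\varphi_0=l_1(x_0)$ by \eqref{char}. Since $\kappa>0$, Theorem \ref{main}(III) applies, with $p\le\frac34$.

\smallskip
(5) {\it Case} (b). We have $-3r\le-m<x^*$, since $x^*+m=\log l_1(x^*)>0$. Choose $x_0\in(-m,x^*)$ so close to $x^*$ that $X$ reaches $x^*$ before $-m$ with $\PP^0_{x_0}$-probability at least $\frac23$. Put $\psi=e^{x_0+m}$. Until $X$ leaves $(-m,x^*)$ we have $\psi L_t=e^{X_t+m}$. This lies in $(1,l_1(X_t))$ inside that interval and equals $l_1(x^*)$ at $x^*$. So $\psi\in I(x_0)$ and $R_0(\delta^*(\psi))\ge\frac23$.

The number $v(x_0,\psi)\le\frac12$ is a convex combination of the two risks of $\delta^*(\psi)$. Hence $\partial^+V(x_0,\psi)\le R_1(\delta^*(\psi))<v(x_0,\psi)$. With \eqref{slope} and \eqref{char}, this gives $\psi=\varphi_0$.

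\smallskip
(6) {\it Conclusion.} In both cases $\delta^*(\varphi_0)$ is not minimax, so $\Psi_0=\emptyset$ by Theorem \ref{main}(I). Suppose $\tau$ solves \eqref{osp2}. Then it belongs to a non-randomized Bayes test $\delta$ for $\varphi_0$, and $\varphi_0L_\tau\ne1$ a.s.\ by \eqref{nec}. By dominated convergence, $\bar J(x_0,\cdot\,;\tau)$ is differentiable at its maximum point $\varphi_0$, with derivative $(R_1(\delta)-R_0(\delta))/(1+\varphi_0)^2$. So $R_0(\delta)=R_1(\delta)$, and $\delta$ is minimax. This proves both assertions about \eqref{osp2}.
\end{proof}

\begin{remark}\label{sign}\rm
In the arXiv version of \cite{EM}, the hypotheses are worded in terms of $\rho^2$ and $K$, while the proof uses that $F$ is increasing, that is, $\mu_1>\mu_0$. This convention matters. Exchanging the hypotheses in (a) gives a model with $\rho^2$ increasing, $K\equiv-1$, $\mu_1<\mu_0$ and $\Psi_0=\emptyset$.
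\end{remark}

\appendix
\section{Appendix: Proof of Theorem \ref{bayes}}\label{app}

Steps (1) and (2) prove Statement (I), steps (3)--(5) prove Statement (II), and steps (6) and (7) prove Statement (III).

\medskip
(1) {\it The value function.} Let $V_N$ be the value in \eqref{osp1} when $\tau$ is restricted to $\{0,1/N,2/N,\dots,N\}$. Only tests with $R_0+\psi R_1\le1$ matter in \eqref{osp1}, and they satisfy $\PP^0_x(\tau>N)\le1/(cN)$. Round such a $\tau$ up to the grid, and accept $H_1$ at time $N$ if $\tau>N$. This gives
$$0\le V_N-V\le\frac{c(1+\psi)}N+\frac1{cN}.$$
The function $V_N$ is obtained from $1\wedge\psi$ by iterating $f\mapsto1\wedge\psi\wedge\big(c(1+\psi)/N+P_{1/N}f\big)$, where $P_tf(x,\psi)=\EE^0_xf(X_t,\psi L_t)$. If $f$ is bounded, Borel and $C$-Lipschitz in $\psi$, then so is $P_tf$. For $0<h<t$ we then have
$$\big|P_tf(x,\psi)-\EE^0_x\big[P_{t-h}f(X_h,\psi)\big]\big|\le C\psi\,\EE^0_x|L_h-1|=2C\psi\,\EE^0_x(1-L_h)^+ .$$
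The right side tends to $0$ locally uniformly as $h\downarrow0$, because the coefficients are locally bounded. By the strong Feller property of $X$, the function $P_tf$ is continuous. Hence $V_N$ and $V$ are continuous, and $D_0,D_1$ are closed.

We can now use the general theory of optimal stopping for the continuous strong Markov process $(X,\psi L)$ \cite[Section 2.2]{PS}. It applies on finite horizons, and the finite-horizon values converge uniformly to $V$ by the truncation above. It shows that
$$M^\psi_t=V(X_t,\psi L_t)+c\int_0^t(1+\psi L_s)\,ds$$
is a $\PP^0_x$-submartingale, that it is a martingale up to $\tau^*(\psi)$, and that $\delta^*(\psi)$ is Bayes. Optional sampling holds at all finite stopping times, since $V$ is bounded and the integral is increasing. By \eqref{cm},
\begin{equation}\label{chain}
R_0(\delta)+\psi R_1(\delta)\ge\EE^0_xM^\psi_\tau\ge V(x,\psi).
\end{equation}
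For a test with finite risks, the first inequality is an equality exactly when $(X_\tau,\psi L_\tau)\in D_d$ a.s. If $\delta$ is Bayes for $\psi$, then the line $\varphi\mapsto R_0(\delta)+\varphi R_1(\delta)$ supports $V(x,\cdot)$ at $\psi$. This proves \eqref{nec}.

Suppose $|\rho|\ge\underline\rho>0$ on a small ball around $x$. Let $\zeta$ be the first time at which $X$ leaves the ball or $|L-1|=\e$, where $\e\le\frac12$. Then
$$\EE^0_x[1\wedge L_\zeta]=1-\frac12\,\EE^0_x|L_\zeta-1|\le1-\frac1{2\e}\,\EE^0_x(L_\zeta-1)^2\le1-\frac{\underline\rho^2}{8\e}\,\EE^0_x\zeta .$$
The running cost for $\psi=1$ is at most $3c\,\EE^0_x\zeta$. Taking $\e$ small gives $V(x,1)<1$, that is, $1\in I(x)$.

\medskip
(2) {\it The extreme Bayes tests.} The time $\tau^*(\varphi)$ is the smaller of the entry times of $(X,\varphi L)$ into $D_0$ and $D_1$. Each of these is monotone in $\varphi$. So the limits $\tau^\pm=\tau^\pm(\psi)$ exist and are stopping times. By Fatou's lemma and the continuity of $V$, they have finite means under both hypotheses, and $\bar J(x,\psi;\tau^\pm)\le v(x,\psi)$. With
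$$d^+=\one_{\{\psi L_{\tau^+}\ge1\}},\qquad d^-=\one_{\{\psi L_{\tau^-}>1\}},$$
the tests $\delta^\pm=(\tau^\pm,d^\pm)$ are therefore Bayes for $\psi$.

Let $\delta_k=(\tau_k,d_k)=\delta^*(\psi_k)$. If $\psi_k\downarrow\psi$, then $d^+=0$ implies $d_k=0$ for large $k$. Fatou's lemma, \eqref{nec} and concavity give
$$R_1(\delta^+)\le\liminf_kR_1(\delta_k)\le\partial^+V(x,\psi).$$
If $\psi_k\uparrow\psi$, then $d^-=1$ implies $d_k=1$ for large $k$. Similarly,
$$R_0(\delta^-)\le\liminf_k\big[V(x,\psi_k)-\psi_kR_1(\delta_k)\big]\le V(x,\psi)-\psi\,\partial^-V(x,\psi),$$
which means $R_1(\delta^-)\ge\partial^-V(x,\psi)$. The opposite inequalities are in \eqref{nec}. This proves Statement (I).

\medskip
(3) {\it Two estimates near a level set of $l_1$.} Put $w=1-V$. It takes values in $[0,1]$, is nonincreasing in $\psi$, and vanishes exactly on $D_1$. Fix an open ball $U$ with $\overline U\subset\cX$ and numbers $1<\alpha_1<\alpha_2<\alpha_3<\alpha_4$. Let
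$$\Gamma=\{z\in\overline U:l_1(z)\le\alpha_1\},\qquad\Gamma'=\{z\in\cX:l_1(z)\le\alpha_4\}.$$
Both sets are closed in $\cX$, and we assume $\Gamma\ne\emptyset$. Constants $C$ may depend on these data. For $t\ge0$ define
$$S_t=\inf\{u\ge0:X_{t+u}\in\Gamma'\ \text{ or }\ \alpha_3L_{t+u}\ge\alpha_4L_t\}.$$

\begin{lemma}\label{growth}
For all $y\in\cX$,
$$(\alpha_3-\alpha_2)\,\EE^1_y[1\wedge cS_0]\le w(y,\alpha_2)\le C\dist(y,\Gamma)^2 .$$
\end{lemma}

\begin{proof}
Let $(\tau,d)=\delta^*(\alpha_3)$, started at $y$. Then
$$V(y,\alpha_2)\le R_0+\alpha_2R_1=V(y,\alpha_3)-(\alpha_3-\alpha_2)R_1\le1-(\alpha_3-\alpha_2)R_1 .$$
On $\{d=1\}$ we have $l_1(X_\tau)\le\alpha_3L_\tau$, which forces $\tau\ge S_0$. Hence $\one_{\{d=0\}}+c\tau\ge1\wedge cS_0$, and the first inequality follows.

For the second, let $r=\dist(y,\Gamma)=|y-z|$ with $z\in\Gamma$. Since $w\le1$ and $w(\cdot,\alpha_2)=0$ on $\Gamma$, we may assume that $r$ is positive and small. Let $\zeta$ be the exit time of $X$ from the ball $B(z,2r)$. Put $\alpha=\sqrt{\alpha_1\alpha_2}$ and $\gamma=\log(\alpha/\alpha_1)=\log(\alpha_2/\alpha)$, and let $A=\{\sup_{t\le\zeta}|\log L_t|<\gamma\}$. Apply It\^o's formula to $|X-z|^2$, and to $(\log L)^2$ stopped when $|\log L|=\gamma$. For $i=0,1$ and $z'\in B(z,2r)$ this gives
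$$\EE^i_{z'}\zeta\le Cr^2,\qquad\PP^0_{z'}(A^c)\le C\,\EE^0_{z'}\zeta\le Cr^2 .$$
Since $V(z,\alpha_1)=1$ and $M^{\alpha_1}$ is a submartingale,
$$\EE^0_z\,w(X_\zeta,\alpha_1L_\zeta)\le c\,\big(\EE^0_z\zeta+\alpha_1\EE^1_z\zeta\big)\le Cr^2 .$$
On $A$ we have $\alpha_1L_\zeta\le\alpha$. So the function $u(z')=\EE^0_{z'}\,w(X_\zeta,\alpha)$ satisfies $u(z)\le Cr^2$.

The function $u$ is a nonnegative strong solution of $\frac12\sum a_{ij}\partial_{ij}u+\mu_0\cdot\nabla u=0$ in $B(z,2r)$ \cite[Corollary 9.18]{GT}. Harnack's inequality \cite[Corollary 9.25]{GT} states that $\sup_{B(z,r)}u\le C\inf_{B(z,r)}u$. For $r\le1$ the constant depends only on $n$, the ellipticity constants and the bound on the drift. Thus $u(y)\le Cr^2$.

Finally put $\eta=\zeta\wedge\tau^*(\alpha_2)$. The martingale property gives $w(y,\alpha_2)\le\EE^0_y\,w(X_\eta,\alpha_2L_\eta)$. On $A$ we have $\alpha_2L_\eta\ge\alpha>1$. There the integrand is $0$ if $\eta=\tau^*(\alpha_2)$, and it is at most $w(X_\zeta,\alpha)$ otherwise. So $w(y,\alpha_2)\le u(y)+\PP^0_y(A^c)\le Cr^2$.
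\end{proof}

(4) {\it Time reversal.} We now exclude inward jumps of the boundaries.

\begin{proposition}\label{nojump}
For every $x\in\cX$, a.s.\ under either hypothesis, all $t>0$ satisfy
$$\liminf_{s\uparrow t}l_1(X_s)\le l_1(X_t)\qquad\text{and}\qquad\limsup_{s\uparrow t}l_0(X_s)\ge l_0(X_t).$$
\end{proposition}

\begin{proof}
By exchanging the hypotheses, it is enough to treat $l_1$. By equivalence on bounded time intervals, we may work under $H_1$. Keep the notation of step (3) and fix $T>0$. Let $N$ be the Borel set of continuous paths $[0,T]\to U$ that start outside $\Gamma'$, visit $\Gamma'$, and are in $\Gamma$ at their first visit to $\Gamma'$. Let $\check N$ be its image under time reversal. A path in $\check N$ is in $\Gamma$ at some time $s<T$ and avoids $\Gamma'$ during $(s,T]$.

We first show that $\PP^1_y(\check N)=0$ for every $y\in U$. Let $\zeta_U$ be the exit time from $U$. For $h\in(0,1]$ put
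$$A_{t,h}=\big\{t<\zeta_U,\ X\text{ visits }\Gamma\text{ during }[(t-h)^+,t]\big\},\qquad Z_h=\frac1h\int_0^T\one_{A_{t,h}}\,(1\wedge cS_t)\,dt .$$
On $\check N$, the continuity of $L$ yields a random $\eta\in(0,T-s)$ such that $S_t\ge\eta$ for $t\in(s,s+\eta)$. For $h<\eta$, the event $A_{t,h}$ occurs for all $t\in(s,s+h)$. So $\liminf_{h\downarrow0}Z_h\ge1\wedge c\eta>0$ on $\check N$.

On $A_{t,h}$, the distance from $X_t$ to $\Gamma$ is at most the oscillation of $X_{\cdot\wedge\zeta_U}$ over $[(t-h)^+,t]$. That oscillation has fourth moment at most $Ch^2$. By the Markov property, Lemma \ref{growth} and the Cauchy--Schwarz inequality,
$$\EE^1_yZ_h\le\frac Ch\int_0^T\EE^1_y\big[\one_{A_{t,h}}\dist(X_t,\Gamma)^2\big]dt\le C\int_0^T\PP^1_y\big(A_{t,h}\cap\{X_t\notin\Gamma\}\big)^{1/2}dt .$$
For each $t$, the last event decreases to the empty set as $h\downarrow0$, because $\Gamma$ is closed and $X$ is continuous. Hence $\EE^1_yZ_h\to0$, and Fatou's lemma gives $\PP^1_y(\check N)=0$.

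Next extend $a$ from $\overline U$ to $\R^n$ by composing it with the nearest-point projection onto $\overline U$. The extension is bounded, Lipschitz and uniformly elliptic. Let $\QQ_y$ be the law of the diffusion with generator $\frac12\operatorname{div}(a\nabla)$. Its transition density is symmetric \cite{St}, so the measure $\int\QQ_y\,dy$ on paths of length $T$ is invariant under time reversal. This diffusion has matrix $a$ and bounded drift $(\frac12\sum_j\partial_ja_{ij})_i$. By Girsanov's theorem, $\QQ_y$ and $\PP^1_y$ are equivalent on the paths $[0,T]\to U$. It follows that
$$\int_U\QQ_y(N)\,dy=\int_U\QQ_y(\check N)\,dy=0,$$
and so $\PP^1_y(N)=0$ for Lebesgue-a.e.\ $y$. For each $u>0$ the variable $X_u$ has a density. By the Markov property, $(X_{u+s})_{s\le T}\notin N$ holds $\PP^1_x$-a.s.

Now suppose that $l_1(X_t)<\liminf_{s\uparrow t}l_1(X_s)$ for some $t>0$. Choose rationals $\alpha_1<\dots<\alpha_4$ strictly between these values, and a ball $U\ni X_t$ with rational center and radius and with $\overline U\subset\cX$. Then choose rationals $0<u<t<u+T$ such that $X$ stays in $U$ during $[u,u+T]$ and $l_1(X_s)>\alpha_4$ for $s\in[u,t)$. For these data $(X_{u+s})_{s\le T}\in N$. There are only countably many choices, so the proposition follows.
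\end{proof}

(5) {\it Strict concavity.} Suppose that $V(x,\cdot)$ is affine on an open subinterval of $I(x)$, and take $\psi<\psi'$ in it. A line that supports $V(x,\cdot)$ at one of these points also supports it at the other. So each of $\delta^*(\psi)$ and $\delta^*(\psi')$ is Bayes for both priors. By \eqref{nec}, each stops no earlier than the other. Write $(\tau,d)=\delta^*(\psi)$. Then $0<\tau=\tau^*(\psi')<\infty$ a.s.

On $\{d=1\}$ we have $l_1(X_\tau)\le\psi L_\tau$, while $l_1(X_s)>\psi'L_s$ for $s<\tau$. Hence
$$\liminf_{s\uparrow\tau}l_1(X_s)\ge\psi'L_\tau>l_1(X_\tau).$$
On $\{d=0\}$, \eqref{nec} for $\psi'$ gives $l_0(X_\tau)\ge\psi'L_\tau$, while $l_0(X_s)<\psi L_s$ for $s<\tau$. Hence
$$\limsup_{s\uparrow\tau}l_0(X_s)\le\psi L_\tau<l_0(X_\tau).$$
By Proposition \ref{nojump}, both $\{d=1\}$ and $\{d=0\}$ are null, which is absurd. This proves Statement (II).

\medskip
(6) {\it Avoiding the kinks of $V$.} The assumption on trap points enters only through the next lemma.

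\begin{lemma}\label{graph}
If $x$ is not a trap point and $f:\cX\to\R$ is Borel, then $\PP^0_x(\log L_t=f(X_t))=0$ for Lebesgue-a.e.\ $t$.
\end{lemma}

\begin{proof}
Write $Y=\log L$, and define probability measures on $\R$ by
$$\nu_z(A)=\EE^0_z\int_0^\infty e^{-t}\,\one_{\{f(X_t)-Y_t\in A\}}\,dt .$$
For Borel $A$, the map $(z,y)\mapsto\nu_z(y+A)$ is the $1$-potential of the set $\{(z,y):f(z)-y\in A\}$ for the strong Markov process $(X,Y)$. Such potentials are a.s.\ right-continuous along paths \cite[Theorem II.2.12]{BG}. Hence $\nu_{X_t}(Y_t+A)\to\nu_x(A)$ a.s.\ as $t\downarrow0$.

Suppose $m=\nu_x(\{0\})>0$, and choose $\eta>0$ with $\nu_x([-2\eta,2\eta])<3m/2$. Then a.s., for all small $t$, we have $|Y_t|\le\eta$ and
$$\nu_{X_t}(\{Y_t\})>\frac{3m}4,\qquad\nu_{X_t}([-\eta,\eta])\le\nu_{X_t}\big(Y_t+[-2\eta,2\eta]\big)<\frac{3m}2 .$$
So the point $Y_t$ carries more than half of the mass that $\nu_{X_t}$ gives to $[-\eta,\eta]$. Consequently $Y_t=h(X_t)$, where
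$$h(z)=\inf\big\{y\in[-\eta,\eta]:\nu_z([-\eta,y])\ge\tfrac12\nu_z([-\eta,\eta])\big\}$$
is Borel. This makes $x$ a trap point, a contradiction. Hence $m=0$, which is the claim.
\end{proof}

For rational $q\in(0,1)$ let $k_q(z)=\sup\{\varphi>0:\partial^+V(z,\varphi)>q\}$, with $\sup\emptyset=0$. These functions are finite and Borel. Every point at which $V(z,\cdot)$ is not differentiable equals $k_q(z)$ for some $q$. Apply Lemma \ref{graph} to the countably many functions $\log(k_q/\psi)\one_{\{k_q>0\}}$. If $x$ is not a trap point, we find that for a.e.\ $t>0$,
\begin{equation}\label{good}
V(X_t,\cdot)\text{ is differentiable at }\psi L_t\quad\PP^0_x\text{-a.s.}
\end{equation}

(7) {\it Uniqueness of Bayes tests.} Let $\delta=(\tau,d)$ be Bayes for $\psi$, and fix $t>0$ satisfying \eqref{good}. Let $\mathcal B$ be the class of Bayes tests $(\tilde\tau,\tilde d)$ for $\psi$ that agree with $\delta$ on $\{\tau\le t\}$ and have $\tilde\tau\ge t$ on $\{\tau>t\}$. For such a test put
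$$r_i=\EE^i_x\big[\one_{\{\tilde d\ne i\}}+c(\tilde\tau-t)\,\big|\,\cF_t\big]\qquad\text{on }\{\tau>t\}.$$
The conditional form of \eqref{chain} gives $r_0+\varphi L_tr_1\ge V(X_t,\varphi L_t)$ a.s.\ on $\{\tau>t\}$, for all rational $\varphi>0$ and hence for all $\varphi>0$. Equality holds at $\varphi=\psi$, since the test is Bayes. By \eqref{good} there is only one such supporting line, so $r_0$ and $r_1$ do not depend on the test. Thus all members of $\mathcal B$ have the same risks $R_0$ and $R_1$.

Define $\delta'=(\tau',d')$ as follows. On $\{\tau\le t\}$ it equals $\delta$. On $\{\tau>t\}$ let
$$\tau'=\inf\{s\ge t:\psi L_s\notin I(X_s)\},\qquad d'=\one_{\{\psi L_{\tau'}\ge1\}}.$$
By \eqref{nec}, $\tau'\le\tau$. Hence $\EE^0_xM^\psi_{\tau'}\le\EE^0_xM^\psi_\tau=V(x,\psi)$. Since also $(X_{\tau'},\psi L_{\tau'})\in D_{d'}$, we have $\delta'\in\mathcal B$.

For $j=0,1$, let $\delta_j$ follow $\delta$ on $\{d'=j\}$ and $\delta'$ elsewhere. These are tests, because $d'$ is $\cF_{\tau'}$-measurable and $\tau'\le\tau$. They satisfy $R_i(\delta_0)+R_i(\delta_1)=R_i(\delta)+R_i(\delta')$ for $i=0,1$. So both are Bayes, and both lie in $\mathcal B$. Therefore
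$$0=R_j(\delta_j)-R_j(\delta')=\EE^j_x\Big[\one_{\{d'=j\}}\big(\one_{\{d\ne j\}}+c(\tau-\tau')\big)\Big],\qquad j=0,1 .$$
It follows that $\delta=\delta'$ a.s. In other words, on $\{\tau>t\}$ we have $\psi L_s\in I(X_s)$ for $t\le s<\tau$, and $d=\one_{\{\psi L_\tau\ge1\}}$.

Let $t\downarrow0$ along a sequence satisfying \eqref{good}. Then $\delta=\delta^\dagger(\psi)$ on $\{\tau>0\}$. If $\psi\in I(x)$, then $\tau>0$ a.s.\ by \eqref{nec}, so $\delta=\delta^*(\psi)$. In particular $\delta^+(\psi)=\delta^-(\psi)$, and Statement (I) gives $\partial^+V(x,\psi)=\partial^-V(x,\psi)$. A differentiable concave function is $C^1$, so Statement (III) is proved. \hfill$\Box$

\end{document}
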